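# Entropy accumulation for Bell tests played in parallel

Claude

*Autonomous unpublished manuscript*

## Abstract

In a parallel Bell test, each untrusted device receives all $n$ of its questions at once, and the entropy accumulation theorem does not apply. We prove a replacement for non-communicating devices of arbitrary finite dimension whose questions are drawn independently for the two parties. It bounds the smooth min-entropy, with exponentially small smoothing, by a single-round optimisation in which Alice's question may partly leak. The permitted leak is set by the cost of error correction.

Consequently, every such Bell test with a positive one-way Devetak–Winter rate against i.i.d. attacks gives a parallel device-independent key distribution protocol with positive rate and exponentially small error. The two rates coincide when error correction costs nothing. For CHSH under depolarising noise, the protocol tolerates an error rate of $Q=7.1\%$, and its key rate is $1-O(\sqrt Q\log^{3/2}(1/Q))$ as $Q\to0$. The same rates hold for private randomness when all questions are public, which gives parallel device-independent randomness expansion. We also show that parallel devices can produce strictly less entropy than any i.i.d. devices with the same CHSH value.

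## 1 Introduction

Device-independent cryptography derives security from the statistics of a Bell test. When the rounds are played one after another, the entropy accumulation theorem (EAT) [DFR20] reduces the analysis to a single round. General attacks on the standard protocols are then asymptotically no stronger than independent and identically distributed (i.i.d.) attacks [ADF+18]. For example, device-independent quantum key distribution (DIQKD) based on CHSH tolerates an error rate of $7.1\%$, and yields almost one key bit per round at low noise [PAB+09].

Much less is known about *parallel* protocols, in which every answer of a device may depend on all of its questions. Jain, Miller and Shi [JMS20] and Vidick [Vid17] proved security for the Magic Square game, and Jain and Kundu [JK22] extended this to leaky devices. Their rates are small constants inherited from parallel repetition theorems. Marwah and Dupuis [MD25] gave a proof for an anchored CHSH game, in which a security parameter $\tilde O(\epsilon)$ comes with a rate $\Omega(\epsilon^{192})$. They ask whether this coupling can be removed. They also list parallel randomness expansion as open, the obstacle being that existing proofs keep some of the questions secret.

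Their proof grew out of the study of *approximation chains* [MD23, MD24], where each step of a chain rule is approximated by a state whose entropy is understood. Here the approximating state comes from a single-round strategy. This approach meets two difficulties. First, conditioning on earlier answers disturbs the remaining rounds, so the approximation is accurate only for a small fraction of the rounds. Second, an approximation chain with error $\epsilon$ cannot exclude a branch of probability $\epsilon$ that has no entropy. The smoothing parameter therefore depends on the approximation error [MD23].

In this paper, we address both difficulties. Let $K_S$ be the raw key on a random set $S$ containing a fraction $s<1$ of the rounds, and let $X_S,Y_S$ be the questions in these rounds. Let $\kappa$ be the error correction cost per round. For non-communicating finite-dimensional devices and a product distribution of questions, Theorem 5.1 shows that, conditioned on passing a test that is not too unlikely to be passed,

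$$
H_{\min}^{2^{-\Omega(n)}}(K_S|X_SY_SE)\ \gtrsim\ n\int_0^s r\Big(\frac{\kappa u}{1-u}\Big)\,du. \tag{1}
$$

Here $r(\ell)$ is a single-round von Neumann entropy, minimised over strategies in which Bob and Eve together have at most $\ell$ bits of information about Alice's question. The value $r(0)$ is the usual i.i.d. entropy. Revealing all remaining questions costs at most a further $s\kappa$ per round. Under the same assumptions, we obtain the following consequences.

1. Parallel DIQKD has a positive rate with exponentially small error whenever the Devetak–Winter rate $r(0)-\kappa$ is positive. If $\kappa=0$, the full i.i.d. rate is achieved (Corollary 6.1).
2. For CHSH under depolarising noise, the rate is positive for $Q\le7.1\%$ and tends to one as $Q\to0$ (Corollary 6.3).
3. Parallel devices can expand randomness by any constant factor, while tolerating a constant amount of noise that depends on the factor (Corollary 6.4).

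All rates are per round played, including the rounds that are discarded. In Appendix A we show that some loss relative to the i.i.d. entropy is unavoidable in general.

The first idea behind Eq. 1 is that Bob already knows most of the raw key, and that his side is independent of Alice's questions. Thus $j$ symbols of raw key carry only about $j\kappa$ bits about her other questions, even to someone holding both Bob's and Eve's systems. At low noise, this lets the chain run through almost all rounds. The second idea is that the change of state in the Rényi chain rule of [DFR20] is, for classical secrets, a post-selection by the adversary. A von Neumann bound that survives such post-selections therefore gives exponentially small smoothing (Theorem 3.3).

The plan of simulating a random round by a single-round strategy and accumulating its entropy is from [MD25]. Our use of Uhlmann's theorem in the simulation follows the parallel repetition of free games [JPY14, CS14]. Random sampling has long been used to bound min-entropy [KR11]. Sandfuchs and Renner [SR26] recently used it to remove the Markov condition from the EAT, for devices that are still sequential. Our bound on signalling resembles the classical information constraint of [GHN06].

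## 2 Background and Notation

All registers are finite-dimensional, logarithms are base 2, and $h$ is the binary entropy. For $S\subseteq[N]$, we write $Z_S=(Z_i)_{i\in S}$ and $\bar S=[N]\setminus S$. The empirical distribution of a string is $\operatorname{freq}(\cdot)$, and $\operatorname{dist}(\pi,\Gamma)$ is the $\ell_1$ distance from a distribution $\pi$ to a set $\Gamma$. Inverses are taken on the support.

The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. For states, $D(\rho\|\sigma)\ge-\log F(\rho,\sigma)$. The purified distance $P$ equals $\sqrt{1-F}$ when one argument is normalised. It is a metric, is at least half the trace norm distance, and does not grow under trace non-increasing completely positive maps [Tom16]. The smooth min-entropy $H^\epsilon_{\min}(Z|E)_\rho$ is the largest $k$ such that $\tilde\rho_{ZE}\le2^{-k}\mathbb 1_Z\otimes\sigma_E$ for some state $\sigma_E$ and some subnormalised $\tilde\rho$ with $P(\rho,\tilde\rho)\le\epsilon$.

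The Alicki–Fannes–Winter (AFW) bound [Win16] states that $\frac12\|\rho-\sigma\|_1\le x$ implies

$$
|H(Z|E)_\rho-H(Z|E)_\sigma|\le\varphi_{|Z|}(x):=2x\log|Z|+(1+x)\log(1+x)-x\log x. \tag{2}
$$

This function is increasing and concave on $[0,\infty)$ and vanishes at $0$.

For $\alpha>1$ and $\alpha'=(\alpha-1)/\alpha$, define

$$
\Theta_{ZE}=\big(\rho_{ZE}^{1/2}\rho_E^{-\alpha'}\rho_{ZE}^{1/2}\big)^\alpha,
\qquad
\tilde H^\downarrow_\alpha(Z|E)_\rho=-\frac{\log\operatorname{tr}\Theta_{ZE}}{\alpha-1}.
$$

For classical $Z$, this sandwiched Rényi entropy lies in $[0,\log|Z|]$. Let $L=\log(1+2|Z|)$ and $1<\alpha<1+1/L$. By [DFR20, Lemmas B.9 and B.10],

$$
\tilde H^\downarrow_\alpha(Z|E)\ge H(Z|E)-(\alpha-1)L^2,
\qquad
H^\delta_{\min}(Z|E)\ge\tilde H^\downarrow_\alpha(Z|E)-\frac{\log(2/\delta^2)}{\alpha-1}. \tag{3}
$$

We also use the chain rule [DFR20, Theorem 3.2]. With $G=\Theta_{ZE}^{1/2}\rho_{ZE}^{-1/2}$ and $\rho^G=G\rho_{ZZ'E}G^\dagger/\operatorname{tr}\Theta_{ZE}$, it states that

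$$
\tilde H^\downarrow_\alpha(ZZ'|E)_\rho=\tilde H^\downarrow_\alpha(Z|E)_\rho+\tilde H^\downarrow_\alpha(Z'|ZE)_{\rho^G}. \tag{4}
$$

## 3 Entropy accumulation under filtering

In this section, $\rho_{Z_1^NE}$ is any state that is classical on registers $Z_1,\dots,Z_N$ of equal size $|Z|$. We assume nothing about how it was produced.

**Definition 3.1 (Filter).** A *filter on* $S\subseteq[N]$ is an operator $G=\sum_z|z\rangle\langle z|_{Z_S}\otimes G_z$, where each $G_z$ is a contraction on $E$. Its *weight* is $\operatorname{tr}(G\rho G^\dagger)$. The filtered state is $\rho^G=G\rho G^\dagger/\operatorname{tr}(G\rho G^\dagger)$.

**Lemma 3.2.** *Let $1<\alpha\le2$. The operator $G=\Theta_{Z_SE}^{1/2}\rho_{Z_SE}^{-1/2}$ is a filter on $S$, of weight at least $|Z|^{-(\alpha-1)N}$.*

*Proof.* The operator is block diagonal in $Z_S$. Its weight is $2^{-(\alpha-1)\tilde H^\downarrow_\alpha(Z_S|E)}$, which satisfies the stated bound. To see that it is a contraction, it suffices to show $\Theta_{Z_SE}\le\rho_{Z_SE}$.

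Let $J=\rho_E^{-\alpha'/2}\rho_{Z_SE}^{1/2}$. Since $Z_S$ is classical, $\rho_{Z_SE}\le\mathbb 1\otimes\rho_E$, and hence $JJ^\dagger\le\mathbb 1\otimes\rho_E^{1/\alpha}$. The power $\alpha-1$ is operator monotone, so

$$
\Theta_{Z_SE}=(J^\dagger J)^\alpha=J^\dagger(JJ^\dagger)^{\alpha-1}J\le J^\dagger\rho_E^{\alpha'}J=\rho_{Z_SE}.\qquad\square
$$

This filter depends on $S$ but not on the next register in the chain. We can therefore choose the next register at random and use a bound that only holds on average.

**Theorem 3.3.** *Let $t\le N$, $2^{-N}<p<1$ and $0<\delta<1$. Let $\mathcal S$ be a family of subsets of $[N]$, and let $h_0,\dots,h_{t-1}$ be real numbers. Suppose that for every $S\in\mathcal S$ of size $j<t$ and every filter $G$ on $S$ of weight at least $p$,*

$$
\frac1{N-j}\sum_{i\notin S}H(Z_i|Z_SE)_{\rho^G}\ge h_j. \tag{5}
$$

*Order $[N]$ uniformly at random, and let $S_j$ be the set of the first $j$ elements. Then the probability that $S_0,\dots,S_{t-1}$ all lie in $\mathcal S$ and yet*

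$$
H^\delta_{\min}(Z_{S_t}|E)_\rho<\sum_{j=0}^{t-1}h_j-2L\log\frac1p-NL\,\frac{\log(2/\delta^4)}{\log(1/p)} \tag{6}
$$

*is at most $\delta^2$, where $L=\log(1+2|Z|)$.*

*Proof.* Set $\lambda=\alpha-1=\log(1/p)/(NL)$, so that $\lambda<1/L<1$. Define $w(S)=2^{-\lambda\tilde H^\downarrow_\alpha(Z_S|E)_\rho}$, and note that $w(\emptyset)=1$.

Take $S\in\mathcal S$ of size $j<t$. The filter $G$ of Lemma 3.2 has weight at least $p$. By Eq. 4, for every $i\notin S$,

$$
w(S\cup\{i\})=w(S)\,2^{-\lambda x_i},\qquad x_i=\tilde H^\downarrow_\alpha(Z_i|Z_SE)_{\rho^G}\in[0,L].
$$

By Eqs. 3 and 5, the average of the $x_i$ is at least $h_j-\lambda L^2$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and then $1+x\le e^x$, we get

$$
\mathbb E_{i\notin S}\,w(S\cup\{i\})\le w(S)\,2^{-\lambda(h_j-2\lambda L^2)}.
$$

Induction on $j$ gives

$$
\mathbb E\big[w(S_t)\,\mathbf 1\{S_0,\dots,S_{t-1}\in\mathcal S\}\big]\le2^{-\lambda(\sum_jh_j-2\lambda L^2t)}.
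$$

By Markov's inequality, the quantity in brackets exceeds $\delta^{-2}$ times this bound with probability at most $\delta^2$. When it does not, and the indicator equals one, Eq. 3 gives

$$
H^\delta_{\min}(Z_{S_t}|E)\ge\sum_jh_j-2\lambda L^2t-\frac{\log(2/\delta^4)}{\lambda}.
$$

Substituting the value of $\lambda$ proves the theorem. $\square$

## 4 Single rounds with signalling

A *Bell test* consists of the following data.

- Finite alphabets for the questions $X,Y$, the answers $A,B$ and the raw key $K$. We write $V=(X,Y,A,B,K)$ and $Z=(X,Y,K)$.
- Distributions $\mu$ and $\nu$ for Alice's and Bob's questions.
- A trusted stochastic map $W(k|x,y,a)$ producing the raw key. It may include sifting on the questions and noisy preprocessing.
- A closed convex set $\Gamma$ of acceptable distributions of $V$, each of the form $\mu(x)\nu(y)\pi(a,b|x,y)W(k|x,y,a)$. We assume that some quantum strategy has statistics in $\Gamma$.

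The error correction cost of the test is

$$
\kappa=\max_{\pi\in\Gamma}H(K|XYB)_\pi.
$$

To motivate the next definition, consider $N$ parallel rounds, and let $\mathsf B$ denote everything on Bob's side. Alice's questions $X_{\bar S}$ are independent of each other and of $X_SY_S\mathsf BE$. Therefore

$$
\sum_{i\notin S}I(X_i:Z_S\mathsf BE)\le I(X_{\bar S}:K_S|X_SY_S\mathsf BE)\le H(K_S|X_SY_SB_S).
$$

If the statistics lie in $\Gamma$, the right-hand side is at most about $\kappa|S|$. So once Eve has been given a fraction $u$ of the $Z_i$, a fresh round leaks at most about $\kappa u/(1-u)$ bits of Alice's question. We will treat this leak as part of the single-round problem.

**Definition 4.1 (Strategy with signalling).** A *strategy* is a state $\sigma_{XARE}$, classical on $XA$, together with a POVM on $R$ for each question $y$. It is executed by drawing $Y\sim\nu$ independently, measuring $R$ to obtain $B$, and drawing $K$ from $W$. Call the resulting state $\hat\sigma_{VE}$. We define

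$$
\operatorname{sig}(\sigma)=D(\sigma_{XRE}\|\mu\otimes\sigma_{RE}),
\qquad
\operatorname{gain}(\sigma)=H(Z|E)_{\hat\sigma}-H(\mu)-H(\nu).
$$

If $\operatorname{sig}(\sigma)=0$, Alice can realise $\sigma$ by measuring a purification of $\sigma_{RE}$. These are exactly the ordinary quantum strategies, and for them the gain equals $H(K|XYE)$.

**Definition 4.2.** For $\ell\ge0$ and $\zeta>0$, let

$$
r(\ell,\zeta)=\inf\{\operatorname{gain}(\sigma):\ \operatorname{sig}(\sigma)\le\ell+\zeta,\ \operatorname{dist}(\hat\sigma_V,\Gamma)\le\zeta\},
\qquad r(\ell)=\lim_{\zeta\downarrow0}r(\ell,\zeta).
$$

Let $r_{\rm iid}(\zeta)$ be the same infimum restricted to $\operatorname{sig}(\sigma)=0$, and let $r_{\rm iid}=\lim_{\zeta\downarrow0}r_{\rm iid}(\zeta)$.

The function $r(\ell,\zeta)$ is non-increasing in both arguments and has absolute value at most $\log|V|$. The number $r_{\rm iid}$ is the entropy that the test certifies against i.i.d. attacks as its tolerance tends to zero. The corresponding Devetak–Winter rate [DW05] is $r_{\rm iid}-\kappa$.

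**Lemma 4.3.** *We have $\lim_{\ell\downarrow0}r(\ell)=r(0)=r_{\rm iid}$.*

*Proof.* Let $\operatorname{sig}(\sigma)\le d$, and let $\sigma^x$ be the state conditioned on $X=x$. Fix a purification $\psi_{R'RE}$ of $\sigma_{RE}$ with $|R'|=|RE|$. By Uhlmann's theorem, $\sigma^x_{RE}$ has a purification $\psi^x_{R'RE}$ with

$$
\langle\psi|\psi^x\rangle=\sqrt{F(\sigma^x_{RE},\sigma_{RE})}. \tag{7}
$$

Some measurement on $R'$ turns $\psi^x$ into $\sigma^x_{ARE}$. Draw $X\sim\mu$ and apply this measurement to $\psi$ instead. This gives a strategy $\sigma'$ with no signalling. By data processing,

$$
F(\sigma,\sigma')\ge F(\sigma_{XRE},\mu\otimes\sigma_{RE})\ge2^{-d},
$$

so $\frac12\|\sigma-\sigma'\|_1\le\sqrt d$. Taking $d=2\ell$ and using Eq. 2, we obtain

$$
r_{\rm iid}\big(\ell+2\sqrt{2\ell}\big)-\varphi_{|V|}\big(\sqrt{2\ell}\big)\le r(\ell,\ell)\le r(\ell)\le r(0)\le r_{\rm iid}.
$$

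The left-hand side tends to $r_{\rm iid}$ as $\ell\downarrow0$. $\square$

## 5 Parallel entropy accumulation

*Parallel devices* are described by a state $\psi_{E_AE_BE}$, a POVM on $E_A$ for each string $x_1^n$, and a POVM on $E_B$ for each string $y_1^n$. The outcomes are the answer strings $a_1^n$ and $b_1^n$. Eve holds $E$. The devices do not communicate with each other or with Eve, and are otherwise arbitrary.

> **Protocol 1: Parallel Bell test**
>
> **Parameters:** the number of rounds $n$, the fraction $s\in(0,1)$ of rounds kept, and the tolerance $\xi>0$. Let $m=\lceil\xi^2n\rceil$, $N=n-m$ and $t=\lfloor sN\rfloor$.
>
> 1. Alice draws $X_1^n\sim\mu^{\otimes n}$ and Bob independently draws $Y_1^n\sim\nu^{\otimes n}$. Each enters the whole string into their device, obtaining $A_1^n$ and $B_1^n$.
> 2. They publicly choose uniformly random disjoint sets $C,S\subseteq[n]$ of sizes $m$ and $t$.
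> 3. They announce the questions in $C\cup S$, and Alice generates $K_i$ for these rounds using $W$.
> 4. They announce the test record $T=(C,V_C)$, and abort unless $\operatorname{dist}(\operatorname{freq}(V_C),\Gamma)\le\xi$.
> 5. The raw key is $K_S$.

Let $\rho$ be the final state and $\Omega$ the event that the protocol does not abort. In the analysis, we generate $K_i$ for every round.

**Theorem 5.1 (Parallel entropy accumulation).** *Fix a Bell test as in Section 4 and $s\in(0,1)$. There are constants $c_0,\xi_0>0$, depending only on $s$ and the alphabet sizes, with the following property. For $0<\xi\le\xi_0$, set*

$$
\zeta=c_0\,\xi\log\frac1\xi,\qquad\epsilon=2^{-\xi^5n/5}.
$$

*Let $n$ be sufficiently large in terms of $\xi$, $s$ and the alphabet sizes. Then all parallel devices with $\Pr[\Omega]\ge\epsilon$ satisfy*

$$
H^\epsilon_{\min}(K_S|X_SY_SSTE)_{\rho_{|\Omega}}\ge n\left[\int_0^sr\Big(\frac{\kappa u}{1-u},\zeta\Big)du-\zeta\right], \tag{8}
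$$

$$
H^\epsilon_{\min}(K_S|X_1^nY_1^nSTE)_{\rho_{|\Omega}}\ge n\left[\int_0^sr\Big(\frac{\kappa u}{1-u},\zeta\Big)du-s\kappa-\zeta\right]. \tag{9}
$$

To prove the theorem, we first fix the test record in Sec. 5.1. In Sec. 5.2 we express the bound on signalling as an operator inequality, so that it survives filtering. In Sec. 5.3 we verify the hypothesis of Theorem 3.3, and we finish the proof in Sec. 5.4.

Throughout, constants in $O(\cdot)$ depend only on $s$ and the alphabet sizes. We assume that $\psi$ is pure, since giving Eve a purification cannot increase either entropy. Set

$$
\eta=2^{-\xi^4n/|V|^2},\qquad p=\sqrt\eta,\qquad\delta=2^{-\xi^5n}.
$$

For small $\xi$ and large $n$, we have $(1-s)N\ge\xi^2n$, $2\eta\le\delta^2$, $p>2^{-N}$ and $\eta/p\le\xi^2\le\frac12$.

### 5.1 Fixing the test record

We generate $S$ by ordering the untested rounds uniformly at random. Let $S_j$ consist of the first $j$ of them, so that the protocol keeps $S_t$. Given $C$, we identify the untested rounds with $[N]$. Let $\rho^\tau_{V_1^NE}$ be the state conditioned on $T=\tau$. It does not depend on the order.

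For a set $S\subseteq[N]$ of size $j\le t$, let $\mathcal G_S$ be the event that both of the following hold:

$$
j\cdot\operatorname{dist}\big(\operatorname{freq}(Z_SB_S),\Gamma_{ZB}\big)\le3\xi n, \tag{10}
$$

$$
\operatorname{dist}\big(\operatorname{freq}(V_{\bar S}),\Gamma\big)\le3\xi. \tag{11}
$$

Here $\Gamma_{ZB}$ is the set of marginals of $\Gamma$ on $ZB$, and Eq. 10 is vacuous for $j=0$. Call $(\tau,S)$ *regular* if $\mathcal G_S$ fails with probability at most $\eta$ in $\rho^\tau$.

Let $q_\tau$ be the probability of the answers recorded in $\tau$, given its test set and questions. Call $\tau$ *likely* if $q_\tau\ge\eta(|A||B|)^{-m}$. For likely $\tau$,

$$
\log\frac1{pq_\tau}=O(\xi^2n). \tag{12}
$$

**Lemma 5.2.** *With probability at least $1-2\eta$, either the protocol aborts, or $T$ is likely and $(T,S_j)$ is regular for every $j\le t$.*

*Proof.* Summing over the possible answers on $C$ shows that $T$ fails to be likely with probability at most $\eta$.

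Fix the string $V_1^n$. By Hoeffding's inequality for sampling without replacement [Hoe63], the empirical distribution on a random $k$-subset is more than $a$ from $\operatorname{freq}(V_1^n)$ in $\ell_1$ with probability at most $2|V|e^{-2ka^2/|V|^2}$. Apply this to $C$ and $\bar S_j$ with $a=\xi$, and to non-empty $S_j$ with $a=\xi n/j$. In each case $ka^2\ge\xi^4n$. If none of the three deviations occurs, then $\Omega$ implies $\mathcal G_{S_j}$. For large $n$, therefore,

$$
\sum_{j=0}^t\Pr[\Omega\wedge\neg\mathcal G_{S_j}]\le6(n+1)|V|e^{-2\xi^4n/|V|^2}\le\eta^2.
$$

The event $\Omega$ is determined by $T$. By Markov's inequality, the probability that $\Omega$ occurs and some $(T,S_j)$ is irregular is at most $\eta$. $\square$

### 5.2 Bounding the signalling through the raw key

Fix a likely $\tau$ and a set $S\subseteq[N]$ of size $j\le t$, and write $q=q_\tau$. Let $M^x_a$ be Alice's POVM element for the questions and answers that equal $x,a$ on $[N]$ and agree with $\tau$ on $C$. Define $\tilde M^y_b$ for Bob in the same way. Then

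$$
\sum_aM^x_a\le\mathbb 1,\qquad\sum_b\tilde M^y_b\le\mathbb 1.
$$

We extend $\mu,\nu,W$ to strings by taking products. We abbreviate $W_S=W(k_S|x_S,y_S,a_S)$ and $z_S=(x_S,y_S,k_S)$. Consider the unit vector

$$
|\Psi\rangle=\sum_{x,y,a,b,k_S}\sqrt{\frac{\mu(x)\nu(y)W_S}{q}}\;
|x,a,z_S\rangle_{A'}\,|y,b\rangle_{B'}\,|z_S\rangle_{Z_S}\,
\Big(\sqrt{M^x_a}\otimes\sqrt{\tilde M^y_b}\Big)|\psi\rangle. \tag{13}
$$

Its three sides are $\mathsf A=A'E_A$, $\mathsf B=B'E_B$ and $\mathsf E=Z_SE$. Measuring $A'B'$ and drawing $K_{\bar S}$ from $W$ reproduces $\rho^\tau$.

When a subscript singles out questions or answers from one side, as in $\Psi_{X_{\bar S}\mathsf{BE}}$, they are measured in the standard basis and the rest of that side is traced out. Let $\Pi$ be the projector on $Z_SB'$ onto the values that satisfy Eq. 10.

**Lemma 5.3.** *There are subnormalised states $\omega',\omega$ and a number $\Lambda$ with $\log\Lambda\le j\kappa+O(\xi\log\frac1\xi)\,n$ such that*

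$$
\Psi_{Y_{\bar S}\mathsf{AE}}\le\frac1q\,\nu^{\otimes(N-j)}\otimes\omega'_{\mathsf{AE}}, \tag{14}
$$

$$
(\Pi\Psi\Pi)_{X_{\bar S}\mathsf{BE}}\le\frac\Lambda q\,\mu^{\otimes(N-j)}\otimes\omega_{\mathsf{BE}}. \tag{15}
$$

*Proof.* For each $y_S$, the operator

$$
J_{y_S}=\sum_{x,a,k_S}\sqrt{\mu(x)W_S}\;|x,a,z_S\rangle|z_S\rangle\otimes\sqrt{M^x_a}
$$

is a contraction. From Eq. 13,

$$
\Psi_{Y_{\bar S}\mathsf{AE}}=\frac1q\sum_y\nu(y)\,|y_{\bar S}\rangle\langle y_{\bar S}|\otimes
J_{y_S}\Big(\sum_b\operatorname{tr}_{E_B}[\tilde M^y_b\psi]\Big)J_{y_S}^\dagger.
$$

The operator in brackets is at most $\psi_{E_AE}$. This proves Eq. 14, with $\omega'=\sum_{y_S}\nu(y_S)J_{y_S}\psi_{E_AE}J_{y_S}^\dagger$.

For Eq. 15, we first count the strings $k_S$ that satisfy Eq. 10 for given $x_S,y_S,b_S$. There are at most $(n+1)^{|V|}$ joint types, and a type $\pi$ accounts for at most $2^{jH(K|XYB)_\pi}$ strings. For $j\ge1$, Eqs. 2 and 10 and concavity give

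$$
jH(K|XYB)_\pi\le j\kappa+j\,\varphi_{|V|}\Big(\frac{3\xi n}{2j}\Big)\le j\kappa+n\,\varphi_{|V|}\Big(\frac{3\xi}2\Big).
$$

Thus the count is at most $\Lambda:=(n+1)^{|V|}\,2^{j\kappa+n\varphi_{|V|}(3\xi/2)}$. This also holds for $j=0$.

Now define

$$
O_{z_S}=\sum_{y_{\bar S}}\ \sum_{b:\ (z_S,b_S)\text{ satisfies Eq. 10}}\sqrt{\nu(y_{\bar S})}\;|y,b\rangle\otimes\sqrt{\tilde M^y_b}.
$$

The count shows that $\sum_{k_S}O_{z_S}^\dagger O_{z_S}\le\Lambda\mathbb 1$ for all $x_S,y_S$. Tracing out $A'$ removes the coherence between different values of $(x,a,z_S)$. Hence

$$
(\Pi\Psi\Pi)_{X_{\bar S}\mathsf{BE}}=\frac1q\sum_{x_{\bar S},z_S}\mu(x)\nu(y_S)\,|x_{\bar S},z_S\rangle\langle x_{\bar S},z_S|\otimes
O_{z_S}\Big(\sum_aW_S\operatorname{tr}_{E_A}[M^x_a\psi]\Big)O_{z_S}^\dagger.
$$

The operator in brackets is at most $\psi_{E_BE}$, which does not depend on $x_{\bar S}$. So Eq. 15 holds with

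$$
\omega=\frac1\Lambda\sum_{z_S}\mu(x_S)\nu(y_S)\,|z_S\rangle\langle z_S|\otimes O_{z_S}\psi_{E_BE}O_{z_S}^\dagger,
$$

and $\operatorname{tr}\omega\le1$. $\square$

Only Eq. 15 contains a term linear in $j\kappa$. This is why Definition 4.1 lets Alice's question leak while keeping Bob's independent.

### 5.3 Embedding a single round

**Lemma 5.4.** *Let $\tau$ be likely and $(\tau,S)$ regular, with $|S|=j<t$. For every filter $G$ on $S$ of weight at least $p$ in $\rho^\tau$,*

$$
\frac1{N-j}\sum_{i\notin S}H(Z_i|Z_SE)_{(\rho^\tau)^G}\ge H(\mu)+H(\nu)+r\Big(\frac{j\kappa}{N-j},\zeta_1\Big)-\zeta_1, \tag{16}
$$

*where $\zeta_1=O(\xi\log\frac1\xi)$ does not depend on $\tau$, $S$, $G$ or the devices.*

*Proof.* We construct a strategy that approximates a random round outside $S$ in the filtered state.

*The filtered statistics.* Since $G$ is a contraction controlled on $Z_S$, filtering multiplies the probability of each value of $V_1^N$ by at most $1/p$. Thus $\mathcal G_S$ fails in $(\rho^\tau)^G$ with probability at most $\eta/p\le\xi^2$. Define

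$$
|\Phi\rangle=\frac{G|\Psi\rangle}{\|G|\Psi\rangle\|},\qquad|\Phi'\rangle=\frac{\Pi|\Phi\rangle}{\|\Pi|\Phi\rangle\|}.
$$

Then $\|\Pi|\Phi\rangle\|^2\ge1-\xi^2\ge\frac12$ and $\frac12\|\Phi-\Phi'\|_1\le\xi$.

*The filtered signalling.* The filter acts on $\mathsf E$ and commutes with $\Pi$. Conjugate Eqs. 14 and 15 by $G$ and normalise. The operators $G\omega'G^\dagger$ and $G\omega G^\dagger$ remain subnormalised. With $i$ uniform in $\bar S$, Lemma B.1 and Eq. 12 give

$$
\mathbb E_i\,d_i\le\frac{\log(1/pq)}{N-j}=O(\xi^2),\qquad d_i:=D(\Phi_{Y_i\mathsf{AE}}\|\nu\otimes\Phi_{\mathsf{AE}}), \tag{17}
$$

$$
\mathbb E_i\,D(\Phi'_{X_i\mathsf{BE}}\|\mu\otimes\Phi'_{\mathsf{BE}})\le\frac{\log(2\Lambda/pq)}{N-j}\le\frac{j\kappa}{N-j}+O\Big(\xi\log\frac1\xi\Big). \tag{18}
$$

*Bob's measurements.* Let $\Pi^i_y$ be the projector on $\mathsf B$ onto $Y_i=y$. By Uhlmann's theorem, there is a unitary $U^i_y$ on $\mathsf B$ with

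$$
\langle\Phi|\Pi^i_yU^i_y|\Phi\rangle=\sqrt{F\big((\Pi^i_y\Phi\Pi^i_y)_{\mathsf{AE}},\Phi_{\mathsf{AE}}\big)}.
$$

Consequently, the two unit vectors

$$
\sum_y|y\rangle\otimes\Pi^i_y|\Phi\rangle
\qquad\text{and}\qquad
\sum_y\sqrt{\nu(y)}\,|y\rangle\otimes U^i_y|\Phi\rangle \tag{19}
$$

have squared overlap $F(\Phi_{Y_i\mathsf{AE}},\nu\otimes\Phi_{\mathsf{AE}})\ge2^{-d_i}$. Their trace distance is at most $\sqrt{d_i}$.

*The strategy.* Choose $i\in\bar S$ uniformly, and give a copy of $i$ to each of Bob and Eve. Prepare $\Phi'_{X_iA_i\mathsf{BE}}$, set $(X,A)=(X_i,A_i)$, and give $\mathsf B$ to Bob and $\mathsf E$ to Eve. On question $y$, Bob applies $U^i_y$ and measures $B_i$. Call this strategy $\sigma$. Its signalling equals the left-hand side of Eq. 18.

In either vector of Eq. 19, measure the first register and $X_i,A_i,B_i$, and then draw $K$ from $W$. The first vector yields $(\rho^\tau)^G_{V_i\mathsf E}$. The second yields the execution of our strategy for this $i$, with $\Phi$ in place of $\Phi'$. By Eq. 17,

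$$
\frac12\Big\|\hat\sigma-\mathbb E_i\big[\,|i\rangle\langle i|\otimes(\rho^\tau)^G_{V_i\mathsf E}\big]\Big\|_1\le\xi+\mathbb E_i\sqrt{d_i}=O(\xi). \tag{20}
$$

The $V$-marginal of the second state in Eq. 20 is the expectation of $\operatorname{freq}(V_{\bar S})$ in the filtered state. By Eq. 11 and convexity of $\Gamma$, it lies within $3\xi+2\xi^2$ of $\Gamma$. Hence $\operatorname{dist}(\hat\sigma_V,\Gamma)=O(\xi)$.

It follows that $\sigma$ is feasible for $r(j\kappa/(N-j),\zeta_1)$ for a suitable $\zeta_1=O(\xi\log\frac1\xi)$. Applying the AFW bound to Eq. 20, and enlarging $\zeta_1$ if needed, gives Eq. 16. $\square$

### 5.4 Proof of the parallel entropy accumulation theorem

*Proof of Theorem 5.1.* For each likely $\tau$, apply Theorem 3.3 to $\rho^\tau$. Take $\mathcal S$ to be the family of sets $S$ with $(\tau,S)$ regular, and $h_j$ to be the right-hand side of Eq. 16. For our choices of $p$ and $\delta$, the two penalties in Eq. 6 are $O(\xi^4n)$ and $O(\xi n)$.

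Put $I=\int_0^sr(\frac{\kappa u}{1-u},\zeta_1)\,du$. The integrand is bounded and non-increasing, so

$$
\sum_{j<t}r\Big(\frac{j\kappa}{N-j},\zeta_1\Big)\ge nI-O(\xi^2n).
$$

Call a pair $(\tau,S)$ with $|S|=t$ *good* if $\tau$ is likely, the pair is regular, and

$$
H^\delta_{\min}(Z_S|E)_{\rho^\tau}\ge t\big(H(\mu)+H(\nu)\big)+nI-c_1n\,\xi\log\frac1\xi. \tag{21}
$$

For a suitable constant $c_1$, Theorem 3.3 and Lemma 5.2 show that the probability of accepting with a pair that is not good is at most $\delta^2+2\eta\le2\delta^2$. Since $\Pr[\Omega]\ge\epsilon\ge\delta$, the probability conditioned on $\Omega$ is at most $2\delta$.

Fix a good pair. Except with probability $\eta$, the questions $(X_S,Y_S)$ lie in the set $\mathcal T$ of strings compatible with Eq. 10. Counting types as in Lemma 5.3 gives

$$
\log|\mathcal T|\le t\big(H(\mu)+H(\nu)\big)+O\Big(\xi\log\frac1\xi\Big)n.
$$

Lemma B.3 therefore turns Eq. 21 into

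$$
H^{2\delta}_{\min}(K_S|X_SY_SE)_{\rho^\tau}\ge nI-O\Big(\xi\log\frac1\xi\Big)n. \tag{22}
$$

For the second bound, we start again from Eq. 21 and reveal the other questions using Lemma B.2 twice.

- We reveal $Y_{\bar S}$ using Eq. 14 with $\mathsf A$ traced out. This costs $\log(1/q\delta)$ and raises the smoothing to $\delta_1=5\sqrt\delta$.
- We reveal $X_{\bar S}$ using Eq. 15, with $Y_{\bar S}$ measured and the rest of $\mathsf B$ traced out. Regularity gives $P(\Psi,\Pi\Psi\Pi)\le\sqrt{2\eta}\le\delta_1$. This costs $\log(\Lambda/q\delta_1)$ and raises the smoothing to $\delta_2=5\sqrt{\delta_1}$.

Applying Lemma B.3 as before, we obtain

$$
H^{2\delta_2}_{\min}(K_S|X_1^NY_1^NE)_{\rho^\tau}\ge nI-ns\kappa-O\Big(\xi\log\frac1\xi\Big)n. \tag{23}
$$

Finally, $\rho_{|\Omega}$ is a direct sum over the values of $(T,S)$. Replace each good block by the smoothed state from Eq. 22 or Eq. 23, and delete the other blocks. The resulting operator satisfies the same min-entropy bound with $S,T$ added to the conditioning. Its purified distance from $\rho_{|\Omega}$ is at most

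$$
\sqrt{4\delta_2^2+4\delta}=O(\delta^{1/4}),
$$

which is less than $\delta^{1/5}=\epsilon$ for large $n$. The questions on $C$ are part of $T$. Choosing $c_0$ large enough, and using that $r$ is non-increasing in its second argument, proves Eqs. 8 and 9. $\square$

## 6 Parallel device-independent cryptography

### 6.1 Key distribution and randomness generation

The *soundness error* of a protocol is the worst case, over all devices, of the probability of not aborting times the trace distance of the resulting state from an ideal one. In the ideal state, the output is uniform and independent of Eve and of all public data. For key distribution, the two keys must also agree. The *completeness error* is the abort probability for honest i.i.d. devices with statistics in $\Gamma$. Define

$$
r_{\rm par}=\sup_{0<s<1}\int_0^s\Big[r\Big(\frac{\kappa u}{1-u}\Big)-\kappa\Big]du. \tag{24}
$$

**Corollary 6.1.** *Fix a Bell test as in Section 4. For every $0<R<r_{\rm par}$, Protocol 1 with suitable $s,\xi$ and classical post-processing achieves either of the following against parallel devices, with soundness and completeness errors $2^{-\Omega(n)}$:*

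1. *a shared secret key of $\lfloor Rn\rfloor$ bits, where the questions outside $C\cup S$ are kept private;*
2. *$\lfloor Rn\rfloor$ private random bits for Alice, where all questions are public.*

*Moreover, $r_{\rm par}>0$ if and only if $r_{\rm iid}>\kappa$. If $\kappa=0$, then $r_{\rm par}=r_{\rm iid}$.*

*Proof.* Choose $s$ so that the integral in Eq. 24 exceeds $R$. By monotone convergence, we can then choose $\xi$ so small that the bracket in Eq. 9 exceeds $R+3\xi$.

The leftover hashing lemma [TSSR11] states that a public two-universal hash of length $l$ is within trace distance $2\epsilon+2^{(l-H^\epsilon_{\min})/2}$ of ideal. Together with Eq. 9, this proves soundness in part 2. If $\Pr[\Omega]<\epsilon$, there is nothing to prove.

For part 1, Alice sends a random hash of $K_S$ of length $\lceil t\kappa+\xi n\rceil$, from which Bob decodes. She sends a second hash of length $\lceil\xi n\rceil$, and Bob announces whether his estimate matches it. They abort if it does not. A wrong estimate is accepted with probability at most $2^{-\xi n}$. Each classical bit announced lowers the smooth min-entropy by at most one [Tom16]. By Eq. 8, at least $(R+\xi)n-3$ bits remain, and leftover hashing proves secrecy.

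Honest devices pass the test except with probability $2^{-\Omega(n)}$, by Hoeffding's inequality. Decoding fails with probability $2^{-\Omega(n)}$, by the Slepian–Wolf theorem.

The last two claims follow from Eq. 24, Lemma 4.3 and the monotonicity of $r$. $\square$

### 6.2 The CHSH protocol

Let $X\in\{0,1\}$, $Y\in\{0,1,2\}$ and $A,B\in\{\pm1\}$. For $0<\gamma\le\frac12$, take

$$
\mu=(1-\gamma,\gamma),\qquad\nu=(\gamma/2,\gamma/2,1-\gamma).
$$

Set $K=A$ if $(X,Y)=(0,2)$, and $K=\bot$ otherwise. The CHSH value is $\sum_{x,y\in\{0,1\}}(-1)^{xy}\,\mathbb E[AB|x,y]$.

For $Q\le\frac12$, let $\Gamma$ consist of the distributions with CHSH value at least $2\sqrt2(1-2Q)$ and $\Pr[A\ne B|X=0,Y=2]\le Q$. It contains the statistics of a depolarised Bell pair with error rate $Q$. By Fano's inequality, $\kappa\le(1-\gamma)^2h(Q)$.

By [PAB+09], an ordinary quantum strategy with CHSH value $\chi\in[2,2\sqrt2]$ satisfies

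$$
H(A|E,X=0)\ge f(\chi):=1-h\Big(\frac{1+\sqrt{\chi^2/4-1}}2\Big). \tag{25}
$$

Let $\bar h(x)=h(\min\{x,\frac12\})$, which is concave and non-decreasing. If $\chi=2\sqrt2-\Delta$ with $\Delta\le\frac12$, then $\sqrt{\chi^2/4-1}\ge1-\sqrt2\Delta$. Eq. 25 thus implies $H(A|E,X=0)\ge1-\bar h(\Delta)$, and this is trivially true for $\Delta>\frac12$. We extend the bound to strategies with signalling.

**Lemma 6.2.** *For this Bell test, $r(\ell)\ge1-2\gamma-\bar h(12Q+28\ell/\gamma)-\ell$.*

*Proof.* Let $\sigma$ be feasible for $r(\ell,\zeta)$. Terms written $o(1)$ vanish as $\zeta\to0$, uniformly in $\sigma$. Since $I(X:E)\le I(X:RE)\le\operatorname{sig}(\sigma)$, we have

$$
\operatorname{gain}(\sigma)\ge(1-\gamma)^2H(A|E,X=0)-\ell-o(1). \tag{26}
$$

Take the purifications in Eq. 7 and write $\langle\psi|\psi^x\rangle=\cos\theta_x$. Using $-2\log\cos\theta_x\ge\theta_x^2$ and the Cauchy–Schwarz inequality,

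$$
I(X:RE)\ge\sum_x\sigma_X(x)\,\theta_x^2\ge\sigma_X(0)\,\sigma_X(1)\,(\theta_0+\theta_1)^2.
$$

So $\theta:=\||\psi^1\rangle-|\psi^0\rangle\|\le\theta_0+\theta_1$ satisfies $\theta^2\le2\ell/\gamma+o(1)$.

After adding local ancillas, the measurements are $\pm1$-valued observables $\hat A_x,\hat B_y$. Consider the ordinary strategy that uses $\psi^0$ for both of Alice's questions. It has the same $H(A|E,X=0)$ as $\sigma$. Let its CHSH value be $2\sqrt2-\Delta$. Expanding the squares shows that

$$
\Delta=\frac1{\sqrt2}\sum_{x=0}^1\Big\|\Big(\hat A_x-\frac{\hat B_0+(-1)^x\hat B_1}{\sqrt2}\Big)|\psi^0\rangle\Big\|^2.
$$

Hence the Hermitian operator $O=\hat A_1(\hat B_0-\hat B_1)-\sqrt2$ satisfies $\|O|\psi^0\rangle\|^2\le3\Delta$. It also satisfies $O\le\mathbb 1$.

The CHSH value of $\sigma$ is at least $2\sqrt2-6Q-o(1)$. It differs from that of the ordinary strategy only in the terms with $x=1$. Therefore

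$$
\Delta-6Q-o(1)\le\langle\psi^1|O|\psi^1\rangle-\langle\psi^0|O|\psi^0\rangle\le2\theta\sqrt{3\Delta}+\theta^2\le\frac\Delta2+7\theta^2.
$$

This gives $\Delta\le12Q+28\ell/\gamma+o(1)$. Substituting $H(A|E,X=0)\ge1-\bar h(\Delta)$ in Eq. 26 proves the lemma. $\square$

**Corollary 6.3.** *For the CHSH test above, $r_{\rm par}>0$ whenever $Q\le7.1\%$. As $Q\to0$, the choice $\gamma=\sqrt Q\log^{3/2}(1/Q)$ gives*

$$
r_{\rm par}\ge1-O\big(\sqrt Q\log^{3/2}(1/Q)\big).
$$

*Proof.* By Eq. 25 and the continuity of $f$,

$$
r_{\rm iid}-\kappa\ge(1-\gamma)^2\big[f\big(2\sqrt2(1-2Q)\big)-h(Q)\big].
$$

The bracket decreases with $Q$. At $Q=0.071$, its first term exceeds $0.374$ and $h(Q)<0.370$. The first claim now follows from Corollary 6.1.

For the second claim, take $s=1-\gamma$. The mean of $\kappa u/(1-u)$ over $[0,s]$ is at most $\bar\ell=h(Q)\ln(1/\gamma)$. Lemma 6.2 and Jensen's inequality give

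$$
r_{\rm par}\ge1-3\gamma-\bar h\big(12Q+28\bar\ell/\gamma\big)-\bar\ell-h(Q).
$$

For the stated $\gamma$, we have $\bar\ell/\gamma=O(\sqrt Q\log^{1/2}(1/Q))$, which proves the claim. $\square$

**Corollary 6.4 (Parallel randomness expansion).** *For every constant $M$ there are $Q>0$ and a family of protocols with the following properties. Each uses two parallel devices once, and turns a uniform seed of $k=\Theta(n)$ bits, independent of the devices and Eve, into at least $Mk$ bits. The soundness error is $2^{-\Omega(k^{1/3})}$, even if Eve is given the whole seed. The completeness error is $2^{-\Omega(k)}$ for depolarised Bell pairs with error rate $Q$.*

*Proof.* Use the parameters of the second part of Corollary 6.3, with sufficiently small $\xi\le\gamma$. The questions and the sets $C,S$ can be sampled, up to statistical error $2^{-\Omega(n)}$, from

$$
n\big[H(\mu)+H(\nu)+h(\gamma)+h(\xi^2)+O(\xi)\big]=O\Big(\gamma\log\frac1\gamma\Big)n
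$$

uniform bits. Given the questions and the sets, these bits are independent of everything else, so revealing them gives Eve no further information.

Replace the hash in part 2 of Corollary 6.1 by Trevisan's extractor. This is a quantum-proof strong extractor with error $\epsilon'$, entropy loss $O(\log(1/\epsilon'))$ and seed length $O(\log^2(n/\epsilon')\log n)$ [DPVR12]. For $\epsilon'=2^{-n^{1/3}}$, both the loss and this seed length are $o(n)$. As $Q\to0$, the output rate tends to one and the total seed rate tends to zero. $\square$

### 6.3 Limitations and further improvements

When $\kappa>0$, our rate is lower than the i.i.d. rate, and near the noise threshold it keeps only a small fraction of the rounds. Appendix A shows that the i.i.d. entropy cannot always be reached. It does not show that Eq. 24, or the order $\sqrt Q$ in Corollary 6.3, is optimal.

The finite-size terms are also weaker than those of the sequential EAT. A smoothing parameter $2^{-cn}$ requires a slack $\zeta$ of order $c^{1/5}\log(1/c)$, and we have not optimised the constants.

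Finally, the proof uses a product distribution of questions and isolated devices. It does not cover the leaky devices of [JK22], or public post-selection on the answers as in [SR26].

## Appendices

## A Parallel devices can produce less entropy than i.i.d. devices

Take uniform questions $X,Y\in\{0,1\}$ and binary answers. Let $K=A$ if $X=0$ and $K=\bot$ otherwise. Fix $2<\chi<2\sqrt2$, and let $\Gamma$ consist of the distributions with CHSH value at least $\chi$. By Eq. 25, $r_{\rm iid}\ge f(\chi)/2$.

**Proposition A.1.** *For this Bell test, there are $a>0$ and parallel devices such that, for large $n$,*

$$
H(K_1^n|X_1^nY_1^nE)\le n(r_{\rm iid}-a).
$$

*For every fixed $\xi$, these devices pass the test in Protocol 1 with probability tending to one.*

*Proof.* We modify the optimal i.i.d. attack of [PAB+09]. In each round, the devices and Eve share

$$
\frac{|00\rangle|e_0\rangle+|11\rangle|e_1\rangle}{\sqrt2},\qquad\langle e_0|e_1\rangle=c\in(0,1).
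$$

Alice's device measures the Pauli operator $\sigma_z$ on question $0$ and $\sigma_x$ on question $1$. Bob's measures $\cos\vartheta\,\sigma_z\pm\sin\vartheta\,\sigma_x$. Alice's device then groups the rounds with question $0$ into blocks of length $b=2^d-1$. It replaces the outcomes in each block by the nearest word of the Hamming code. Fewer than $b$ of these rounds are left over, and they do not affect the rates.

Each bit in a block is flipped with probability $2^{-d}$. For the best $\vartheta$, the CHSH value is therefore $2\sqrt{(1-2^{1-d})^2+c^2}$. For large $d$, we can make it equal to $\chi$ by choosing

$$
c=\sqrt{\chi^2/4-1}+O(2^{-d}).
$$

The claim about the test follows from the law of large numbers.

Before rounding, a block has entropy

$$
b\Big[1-h\Big(\frac{1+c}2\Big)\Big]=bf(\chi)+O(1)
$$

given Eve's systems, where the constant depends only on $\chi$. Write the block as $\tilde A\oplus U$, with $\tilde A$ the codeword. The error $U$ is independent of $\tilde A$ and uniform over the $2^d$ strings of weight at most one.

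Given $\tilde A$, Eve's state is a mixture of $2^d$ pure states. Each has squared overlap at least $c^2$ with the state for $U=0$. Thus $H(E|\tilde A)\le1+(1-c^2)d$, and

$$
H(U|\tilde AE)=d-H(E|\tilde A)\ge c^2d-1.
$$

The chain rule gives $H(\tilde A|E)\le bf(\chi)-c^2d+O(1)$. For a sufficiently large fixed $d$, this is strictly less than $bf(\chi)$. The expected number of blocks is $n/(2b)+O(1)$, which proves the proposition. $\square$

By the AFW bound, smoothing with $\epsilon\to0$ and conditioning on an event of probability tending to one cannot raise the min-entropy more than $o(n)$ above this von Neumann entropy. So the right-hand side of Eq. 9 cannot be replaced by $n(s\,r_{\rm iid}-\zeta)$ when $s$ is close to one and $\zeta$ is small.

## B Lemmas on conditioning

**Lemma B.1.** *Let $\rho_{U_1^kR}$ be a state that is classical on $U_1^k$. If $\rho\le2^d\mu^{\otimes k}\otimes\omega_R$ for a distribution $\mu$ and a subnormalised state $\omega$, then*

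$$
\sum_{i=1}^kD(\rho_{U_iR}\|\mu\otimes\rho_R)\le d.
$$

*Proof.* We have

$$
d\ge D(\rho\|\mu^{\otimes k}\otimes\omega)\ge D(\rho\|\mu^{\otimes k}\otimes\rho_R)=-H(U_1^k|R)-\sum_i\mathbb E\log\mu(U_i).
$$

Now use $H(U_1^k|R)\le\sum_iH(U_i|R)$. $\square$

The next lemma is a form of the max-information chain rule of Arqand, Metger and Tan [AMT24]. We give a direct proof using the smoothing operator of Datta and Renner [DR09].

**Lemma B.2.** *Let $0<\delta<1/25$. Suppose a state $\rho_{UZE}$ is within purified distance $\delta$ of a subnormalised state $\rho'\le2^d\mu_U\otimes\omega_{ZE}$, where $\mu$ is a state and $\omega$ is subnormalised. Then*

$$
H^{5\sqrt\delta}_{\min}(Z|UE)_\rho\ge H^\delta_{\min}(Z|E)_\rho-d-\log\frac1\delta.
$$

*Proof.* Let $k=H^\delta_{\min}(Z|E)_\rho$, attained by $\tilde\rho_{ZE}\le2^{-k}\mathbb 1\otimes\sigma_E$. Put $\Sigma=\tilde\rho+\delta\omega$ and $J=\tilde\rho^{1/2}\Sigma^{-1/2}$. Then $J$ is a contraction and $J\Sigma J^\dagger=\tilde\rho$. Hence

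$$
J\rho'J^\dagger\le\frac{2^d}\delta\,\mu_U\otimes\tilde\rho_{ZE}\le\frac{2^{d-k}}\delta\,\mathbb 1_Z\otimes\mu_U\otimes\sigma_E.
$$

It remains to bound the distance of $J\rho'J^\dagger$ from $\rho$. Let $\bar J=(J+J^\dagger)/2$, so that $0\le\mathbb 1-\bar J\le2$. By operator monotonicity of the square root,

$$
\operatorname{tr}[(\mathbb 1-\bar J)\tilde\rho]\le\operatorname{tr}[(\mathbb 1-\bar J)\Sigma]=\operatorname{tr}\Sigma-\operatorname{tr}[\tilde\rho^{1/2}\Sigma^{1/2}]\le\delta.
$$

Since $\|\rho_{ZE}-\tilde\rho\|_1\le2\delta$, we get $\operatorname{tr}[\bar J\rho]\ge1-5\delta$. Uhlmann's theorem then gives $P(J\rho J^\dagger,\rho)\le\sqrt{10\delta}$. Therefore $P(J\rho'J^\dagger,\rho)\le\delta+\sqrt{10\delta}\le5\sqrt\delta$. $\square$

**Lemma B.3.** *Let $0<\delta<1/2$, and let $\rho_{KUE}$ be classical on $U$. If $\Pr[U\notin\mathcal T]\le\delta^2/2$, then*

$$
H^{2\delta}_{\min}(K|UE)_\rho\ge H^\delta_{\min}(KU|E)_\rho-\log|\mathcal T|.
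$$

*Proof.* Let $\tilde\rho\le2^{-k}\mathbb 1_{KU}\otimes\sigma_E$ attain the entropy on the right, and let $\Pi$ project $U$ onto $\mathcal T$. Then

$$
\Pi\tilde\rho\Pi\le2^{-k}|\mathcal T|\;\mathbb 1_K\otimes\frac\Pi{|\mathcal T|}\otimes\sigma_E.
$$

Moreover, $P(\Pi\tilde\rho\Pi,\rho)\le P(\tilde\rho,\rho)+P(\Pi\rho\Pi,\rho)\le2\delta$. $\square$
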